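# ON PARETO SOLUTIONS OF MIXED QUASI-OPTIMIZATION PROBLEMS WITH MANY SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second condition of a mixed Pareto quasi-optimization problem asks one point to be efficient in every scenario, which is impossible in general. We prove a sharp substitute for compact convex decision sets in $\mathbb R^n$, under continuity and convexity assumptions, for cones with strictly positive functionals. Given a probability on the scenarios, there is a point with the following property. After scenarios of measure at most $\varepsilon$ are set aside, every feasible move that benefits a remaining scenario is opposed by remaining scenarios of measure at least $\varepsilon/(2n)$. The constant $2n$ is optimal. We deduce that, for every $m\ge4n$, some point is Pareto efficient for $m$ independent scenarios with probability at least $(4e)^{-2n}$. No guarantee above $3\cdot2^{-n}$ is possible, however large $m$ is. A selection lemma for relative interiors of random polytopes follows.

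**Key Words.** *Mixed Pareto quasi-optimization problems, diagonally C-convex mappings, random criteria, centerpoints, isotropic measures, selection lemma.*

## 1 Introduction

Let $Y_1,Y_2,Z$ be real locally convex Hausdorff spaces and let $C_i\subset Y_i$ be closed convex pointed cones. Let $D\subset\mathbb R^n$, $n\ge1$, and $K\subset Z$ be nonempty, let $U\subset\mathbb R^n$ be an open convex set containing $D$, and let $\Omega$ be a compact metric space of *scenarios*. The data are mappings
$$S:D\times K\to2^D,\qquad T:D\times K\to2^K,$$
$$F_1:K\times K\times D\to Y_1,\qquad F_2:\Omega\times K\times D\times U\to Y_2,$$
and Borel probabilities $\mu_{x,y}$ on $\Omega$.

Fix a state $(x,y)$ and a move $t\in D$, and consider the difference
$$F_2(\omega,y,x,x)-F_2(\omega,y,x,t).$$
We say that $\omega$ *gains from* $t$ if this difference lies in $C_2\setminus\{0\}$, and that $\omega$ *opposes* $t$ if it lies outside $C_2$. For a real criterion this means that the cost strictly falls or strictly rises, respectively.

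The state is *efficient for a family of scenarios* if every $t\in S(x,y)$ from which a member gains is opposed by a member. For a family of size $m$ this is Pareto efficiency with respect to $C_2^m$.

**Mixed Pareto quasi-optimization problem with tolerance $\varepsilon$ and level $c$.** Find $(\bar x,\bar y)\in D\times K$ and a Borel set $N\subset\Omega$ such that, with $\mu=\mu_{\bar x,\bar y}$:

**(P1)** $\bar x\in S(\bar x,\bar y)$, $\bar y\in T(\bar x,\bar y)$, and no $y'\in T(\bar x,\bar y)$ satisfies
$$F_1(\bar y,\bar y,\bar x)-F_1(\bar y,y',\bar x)\in C_1\setminus\{0\};$$

**(P2)** $\mu(N)\le\varepsilon$, and whenever a scenario outside $N$ gains from $t\in S(\bar x,\bar y)$,
$$\mu\{\omega\notin N:\ \omega\text{ opposes }t\}\ge c.$$

Mixed problems of this kind were introduced by Nguyen Thi Quynh Anh [1]. There the scenarios are points of $K$, and the second condition requires that no scenario in $Q(\bar x,t)$ gain from any $t\in P(\bar x)$, for given constraint mappings $P,Q$.

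Theorem 3.1 of [1] asserts that this can be achieved, but it fails as stated. Take $D=K=[0,1]$, $S=T=P=Q\equiv[0,1]$, $F_1=0$, and the cost $(t-\omega)^2$ in scenario $\omega$. All its hypotheses hold, yet every $\omega\ne\bar x$ gains from $t=\omega$. The proof applies diagonal convexity to inequalities that belong to different scenarios. The question that remains is how much Pareto efficiency across scenarios a single point can have.

For *weak* efficiency much is known. Rado's centerpoint theorem [16] and Greenberg's theorem [9] give a point from which no move strictly benefits more than a fraction $n/(n+1)$ of the scenarios. For the costs $|t-\omega|^2$, a point is efficient for a sample exactly when it lies in the convex hull of the sample. With $n+1$ samples this is the first selection lemma of Bárány [4] and Gromov [10]. Its sharp constant was conjectured in [5] and, as reported in [18, Section 7], proved by Norin. As the sample size grows, a centerpoint is captured with probability tending to one, uniformly in the distribution [11].

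These results either count an indifferent scenario as an opponent or concern strictly convex costs. They do not pass to Pareto efficiency by approximation, because Pareto efficiency is not preserved under limits. We show that the answers for Pareto efficiency are different. Under hypotheses (i)–(iv) of Section 3:

* The problem is solvable at level $c=\varepsilon/(2n)$. For $\varepsilon<1/2$ no higher level can be guaranteed (Theorem 3.1 and Example 3.2).
* For every $m\ge4n$, the best guaranteed probability that one state is efficient for $m$ independent scenarios lies between $(4e)^{-2n}$ and $3\cdot2^{-n}$ (Theorem 4.1).
* If scenarios of measure $\varepsilon\le1/4$ may be disregarded, a sample of order $(n/\varepsilon)\log n$ makes this probability close to one, and this order is optimal (Theorem 4.2).

The negative statements already hold for ordinary convex optimization on a cube. We do not determine the exact exponential base in Theorem 4.1, and that theorem does not cover $m<4n$.

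The proof scalarizes with weights determined by the solution itself. The equation for the weights is a regularized form of Maronna's scatter equation [15], close to the normalizations of Forster [8] and of Hettmansperger and Randles [12]. Cherapanamjeri [6] used such a normalization to compute approximate centerpoints. Here the scatter matrix is allowed to become singular, and the dimension of its kernel bounds the measure of the exceptional scenarios. The probability estimate adapts the random cost argument of Dyer, Frieze and McDiarmid [7].

## 2 Preliminaries

For a cone $C$, let $C'$ be its dual cone and $C'^+$ the set of continuous linear functionals that are positive on $C\setminus\{0\}$. As in [1], we assume $C_i'^+\ne\emptyset$, and we fix $\xi_i\in C_i'^+$ for $i=1,2$.

We write $\operatorname{pos}$ for the convex conical hull and $B_R$ for the closed Euclidean ball of radius $R$ about the origin. For a compact metric space $X$, $\mathcal P(X)$ is the weak* compact set of Borel probabilities on $X$. Lower bounds for probabilities refer to inner probability.

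**Definition 2.1** Let $F$ take values in a space ordered by $C$.

1. $F$ is *scalarly continuous* if $\langle\xi,F\rangle$ is continuous for all $\xi\in C'$. This holds if $F$ is both $C$- and $(-C)$-continuous [1, Lemma 2.2].
2. $F$ is *$C$-convex* if $\alpha F(p)+(1-\alpha)F(q)-F(\alpha p+(1-\alpha)q)\in C$ for $0\le\alpha\le1$. It is *$C$-quasi-convex-like* if one of $F(p),F(q)$ always lies in $F(\alpha p+(1-\alpha)q)+C$.
3. A mapping $F$ on $D\times U$ is *diagonally $C$-convex* if $\sum\alpha_jF(x,t_j)-F(x,x)\in C$ whenever $x=\sum\alpha_jt_j\in D$ is a convex combination of points of $U$.
4. A real function $f$ is *semistrictly quasiconvex* if it is quasiconvex and $f(p)<f(q)$ implies $f(\alpha p+(1-\alpha)q)<f(q)$ for $0<\alpha\le1$.

The first lemma replaces each scenario by a set of vectors. Its second case uses normals to sublevel sets, as in [2].

**Lemma 2.2** *Let $D,K$ be compact and let $F_2$ be scalarly continuous. Assume that either*

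*(a) all the mappings $F_2(\omega,y,\cdot,\cdot)$ are diagonally $C_2$-convex, or*

*(b) all the functions $\langle\xi_2,F_2(\omega,y,x,\cdot)\rangle$ are semistrictly quasiconvex on $U$.*

*Then there are $R>0$ and a mapping $G:\Omega\times D\times K\to2^{B_R}$ with nonempty values and closed graph such that, for $u\in G(\omega,x,y)$ and $t\in D$,*
$$\omega\text{ gains from }t\ \Rightarrow\ \langle u,t-x\rangle<0,\qquad \langle u,t-x\rangle>0\ \Rightarrow\ \omega\text{ opposes }t.\tag{2.1}$$

*Proof.* Put $f(t)=\langle\xi_2,F_2(\omega,y,x,t)-F_2(\omega,y,x,x)\rangle$. This is jointly continuous in all the variables. A gain implies $f(t)<0$, and $f(t)>0$ implies opposition.

In case (a), let $G$ consist of the $u$ with $f(t)\ge\langle u,t-x\rangle$ for all $t\in U$. The convex hull of $\{(t-x,r):t\in U,\ r>f(t)\}$ misses the origin. A hyperplane separating the two is not vertical, since $x\in U$ and $U$ is open. Hence $G\ne\emptyset$. Choose $r_0>0$ with $D+B_{r_0}\subset U$. Then $r_0|u|$ is at most the maximum of $f$ over $\Omega\times K\times D\times(D+B_{r_0})$. Closedness of the graph and (2.1) are immediate.

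In case (b), put $\rho=-\min_{t\in D}f(t)\ge0$, a continuous function of $(\omega,x,y)$. Let $G$ consist of the vectors $\rho w$, where $|w|=1$ and $\langle w,t-x\rangle\le0$ on $W=\{t\in U:f(t)<0\}$. The set $W$ is open and convex and misses $x$, so $G\ne\emptyset$. The graph is closed because a strict inequality $f(t)<0$ persists at nearby parameters.

If $t\in D\cap W$, then $\rho>0$, and openness of $W$ gives $\langle w,t-x\rangle<0$. If $\rho>0$ and $f(t)\le0$, semistrict quasiconvexity gives $t\in\overline W$, so $\langle w,t-x\rangle\le0$. This proves (2.1). □

**Lemma 2.3** *Let $X,X'$ be compact metric spaces and let $P$ be a compact Hausdorff space.*

*(a) A continuous surjection $X\to X'$ induces a surjection $\mathcal P(X)\to\mathcal P(X')$.*

*(b) If $E\subset P\times X$ is closed, with sections $E_p$, then $\{(p,\lambda):\lambda(E_p)=1\}$ is closed in $P\times\mathcal P(X)$.*

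*Proof.* In (a), the image is compact and convex and contains all Dirac measures. In (b), the mapping $(p,\lambda)\mapsto\delta_p\otimes\lambda$ is continuous, and the Radon probabilities carried by $E$ form a closed set. □

We use four published results.

**(A)** (Ball [3]; for general measures, Lutwak, Yang and Zhang [14].) Let $\nu$ be an even measure on the unit sphere of $\mathbb R^k$ with $\int aa^{T}d\nu=I$. Then the unit ball of the norm $\theta\mapsto\int|\langle a,\theta\rangle|\,d\nu$ has volume at most $2^k/k!$.

**(B)** (Mecke's formula [13, Chapter 4].) Let $\Xi$ be a Poisson process with $\sigma$-finite intensity $\nu$, and let $h\ge0$ be measurable. Summing over ordered tuples of distinct points,
$$\mathbb E\sum h(p_1,\dots,p_k,\Xi)=\int\mathbb E\,h\bigl(p_1,\dots,p_k,\Xi+\delta_{p_1}+\dots+\delta_{p_k}\bigr)\,d\nu^k.$$

**(C)** (Matrix Chernoff inequality [17].) Suppose a sum of independent positive semidefinite $k\times k$ matrices of norm at most one has mean $rI$. Then its least eigenvalue is below $r/2$ with probability at most $ke^{-r/8}$.

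**(D)** (Bernstein's inequality.) If $X_i$ are independent and centered, $|X_i|\le M$ and $\sum\mathbb EX_i^2\le V$, then
$$\mathbb P\Bigl(\sum X_i\ge1\Bigr)\le\exp\bigl(-1/(2V+2M/3)\bigr).$$

The next two lemmas concern the *interior* of a random cone. They assume no general position.

**Lemma 2.4** *Let $\sigma$ be a finite measure on the unit ball of $\mathbb R^k$, $k\ge1$, with $\int aa^Td\sigma=sI$ for some $s>0$. Put $b=\int a\,d\sigma$. Then*
$$\sigma^{2k}\{(a_1,\dots,a_{2k}):\ b\in\operatorname{int}\operatorname{pos}(a_1,\dots,a_{2k})\}\ \ge\ \bigl(k!\,(s/4)^k\bigr)^2.$$

*Proof.* Put
$$\|\theta\|=\int|\langle a,\theta\rangle|\,d\sigma,\qquad \Lambda(\theta)=\int\langle a,\theta\rangle_+\,d\sigma.$$
Since $|a|\le1$, we have $\|\theta\|\ge s|\theta|$. Apply (A) to the symmetrized image of $s^{-1}|a|^2\sigma$ under $a\mapsto a/|a|$. The resulting norm is at most $\|\cdot\|/s$, so
$$\int_{\mathbb R^k}e^{-\|\theta\|}\,d\theta\le(2/s)^k.\tag{2.2}$$
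Fix $0<\eta<1$ and $b'$ with $|b'-b|\le\eta s$. From $2\Lambda(\theta)=\|\theta\|+\langle b,\theta\rangle$ we obtain
$$\Lambda(\theta)\ge\tfrac12(1-\eta)\|\theta\|\quad\text{whenever }\langle b',\theta\rangle\ge0.\tag{2.3}$$
Let $E(b')$ be the set of linearly independent $k$-tuples whose conical hull contains $b'$.

Take a Poisson process $\{(a_i,c_i)\}$ with intensity $\sigma\otimes dc$, $c>0$, and put
$$W=\{\theta:\langle a_i,\theta\rangle\le c_i\text{ for all }i\}.$$
Almost surely the $a_i$ are dense in the support of $\sigma$, and only finitely many of these constraints matter on any bounded set. By (2.3), the set $W\cap\{\langle b',\cdot\rangle\ge0\}$ has no recession direction. It contains $0$ and is therefore nonempty and compact.

Hence $\langle b',\cdot\rangle$ attains its maximum over $W$ at an extreme point of $W$. The normals active there span $\mathbb R^k$, and by Farkas' lemma their conical hull contains $b'$. Apply Carathéodory's theorem and complete to a basis. We obtain $k$ points of the process such that their normals form a tuple in $E(b')$ and the solution $\theta(a,c)$ of their equations $\langle a_j,\theta\rangle=c_j$ lies in $W$.

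There are thus at least $k!$ such ordered tuples. A fixed $\theta$ belongs to $W$ with probability $e^{-\Lambda(\theta)}$, so (B) gives
$$k!\le\int_{E(b')}\int_{(0,\infty)^k}e^{-\Lambda(\theta(a,c))}\,dc\;d\sigma^k(a).$$
In the inner integral change the variable from $c$ to $\theta$. The Jacobian is $|\det(a_1,\dots,a_k)|\le1$. Also $\langle b',\theta\rangle\ge0$ on the domain of integration, since $b'\in\operatorname{pos}(a_1,\dots,a_k)$. By (2.2) and (2.3),
$$\sigma^k(E(b'))\ge k!\,\bigl((1-\eta)s/4\bigr)^k.$$

The boundary of each cone is Lebesgue null. By Fubini's theorem we can choose $h$ with $|h|\le\eta s$ such that $b+h$ is interior to the cone of $\sigma^k$-almost every tuple in $E(b+h)$. Joining such a tuple to a tuple in $E(b-h)$ gives a cone with $b$ in its interior. Multiply the two estimates and let $\eta\to0$. □

**Lemma 2.5** *Let $a_1,\dots,a_m$ be independent copies of a random vector $a$ in the unit ball of $\mathbb R^k$, $1\le k\le n$. Suppose that $\mathbb Eaa^T=sI$ with $s>0$, $\mathbb Ea=b$ and $\mathbb P(a\ne0)\le sn$. Then*
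$$\mathbb P\bigl(b\notin\operatorname{int}\operatorname{pos}(a_1,\dots,a_m)\bigr)\le25n\,e^{-sm/48}.$$

*Proof.* Since $s\le1$, the bound is trivial for $m=1$. Otherwise take disjoint index sets $J_1,J_2$ of size $l=\lfloor m/2\rfloor\ge m/3$. Put $r=ls$ and
$$M_q=\sum_{i\in J_q}a_ia_i^T,\qquad \Delta_q=\sum_{i\in J_q}(a_i-b)\qquad(q=1,2).$$
By (C), both $M_q\succeq(r/2)I$, except with probability at most $2ne^{-r/8}$. On that event define
$$w_j=1-\langle M_q^{-1}a_j,\Delta_{3-q}\rangle\qquad(j\in J_q).$$
Then $\sum_{j\in J_q}w_ja_j=lb+\Delta_q-\Delta_{3-q}$, so $\sum_{j\in J_1\cup J_2}w_ja_j=2lb$. These $a_j$ span $\mathbb R^k$, so it suffices that all $w_j$ be positive.

Condition on the vectors indexed by $J_q$, assuming $M_q\succeq(r/2)I$. For $j\in J_q$ we have $|M_q^{-1}a_j|\le2/r$. Thus (D), with $M=V=4/r$, bounds the conditional probability of $w_j\le0$ by $e^{-3r/32}$.

If $a_j=0$ then $w_j=1$, and the expected number of nonzero vectors in $J_q$ is at most $rn$. The total failure probability is therefore at most
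$$2n(1+r)e^{-3r/32}\le25ne^{-r/16}\le25ne^{-sm/48}.\qquad\square$$

**Lemma 2.6** *Let $\mu\in\mathcal P(\Omega)$ and $\mu(W)\le1/2$. Consider an event that depends only on the numbers of sample points in finitely many Borel subsets of $W$. Its probability for $m$ independent points of law $\mu$ is at most three times its probability for a Poisson process of intensity $m\mu$.*

*Proof.* The sample is the Poisson process conditioned to have $m$ points. The conditioning event has probability at least $1/(e\sqrt m)$. The number of points outside $W$ is independent of the process in $W$ and is Poisson with mean $\tau\ge m/2$. By Fourier inversion, it takes any given value with probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\tau(1-\cos z)}dz\le\frac1{2\pi}\int_{\mathbb R}e^{-2\tau z^2/\pi^2}dz\le\sqrt{\frac{\pi}{4m}}.$$
The ratio of the two probabilities is therefore at most $e\sqrt\pi/2<3$. □

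## 3 Existence of solutions

**Theorem 3.1** *Suppose that:*

*(i) $D\subset\mathbb R^n$ and $K$ are compact and convex, and $(x,y)\mapsto\mu_{x,y}$ is weak\* continuous;*

*(ii) $T$ is continuous with nonempty closed convex values; $S$ has nonempty convex values and either has open lower sections or is lower semicontinuous with closed values; and the set $A=\{(x,y):x\in S(x,y),\ y\in T(x,y)\}$ is closed;*

*(iii) $F_1$ is scalarly continuous, and each $F_1(y,\cdot,x)$ is $C_1$-convex or $C_1$-quasi-convex-like;*

*(iv) $F_2$ is scalarly continuous and satisfies (a) or (b) of Lemma 2.2.*

*Then for every $0<\varepsilon<1$ there are $(\bar x,\bar y)\in D\times K$ and an open set $N\subset\Omega$ satisfying (P1) and (P2) with*
$$c=\frac{\varepsilon}{2n}.$$

*Proof.* Put $s=\varepsilon/n$, and take $G$ and $R$ from Lemma 2.2.

*Step 1: a regularized fixed point.* Through each point $(p_0,t_0)$ of the graph of $S$ there passes a continuous selection of $S$. If $S$ has open lower sections, use a finite partition of unity subordinate to the cover by $S^{-1}(t_0)$ and the sets $S^{-1}(t)\setminus\{p_0\}$. In the other case, replace $S(p_0)$ by $\{t_0\}$ and apply Michael's selection theorem.

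Let $H(x,y)$ be the set of minimizers of $\langle\xi_1,F_1(y,\cdot,x)\rangle$ on $T(x,y)$. This function is quasiconvex. Together with Berge's theorem, this shows that $H$ has nonempty convex values and closed graph.

Let $\Gamma(x,y)$ be the set of $\gamma\in\mathcal P(\Omega\times B_R)$ that have first marginal $\mu_{x,y}$ and are carried by $\{(\omega,u):u\in G(\omega,x,y)\}$. By Lemma 2.3, $\Gamma$ also has nonempty convex values and closed graph.

For a positive definite matrix $\Sigma$ and $u\in B_R$, define
$$v=v(\Sigma,u)=\frac{\Sigma^{-1/2}u}{\sqrt{1+\langle u,\Sigma^{-1}u\rangle}}.$$
Then $|v|<1$ and $\Sigma^{1/2}v=\sqrt{1-|v|^2}\,u$.

Fix $0<\delta\le1$ and a nonempty finite set $\mathcal F$ of continuous selections of $S$. Let $\mathcal M_\delta$ be the set of symmetric matrices with $\delta I\preceq\Sigma\preceq(1+R^2/s)I$. On the compact convex set
$$D\times K\times\mathcal P(\Omega\times B_R)\times\mathcal M_\delta,$$
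associate with $(x,y,\gamma,\Sigma)$ all $(x',y',\gamma',\Sigma')$ such that

* $x'$ minimizes $\langle\Sigma^{1/2}\int|v|v\,d\gamma,\ \cdot\,\rangle$ on $\operatorname{co}\{\varphi(x,y):\varphi\in\mathcal F\}$;
* $y'\in H(x,y)$ and $\gamma'\in\Gamma(x,y)$;
* $\Sigma'=\delta I+s^{-1}\int(1-|v|^2)\,uu^T\,d\gamma$.

This is a self-mapping with nonempty convex values and closed graph. By the Kakutani–Fan–Glicksberg theorem it has a fixed point. At that point $(x,y)\in A$, and the matrix $M=\int vv^Td\gamma$ satisfies
$$\Sigma^{1/2}M\Sigma^{1/2}=s(\Sigma-\delta I),\qquad\text{hence}\quad M\preceq sI.\tag{3.1}$$
Let $\lambda\in\mathcal P(\Omega\times B_R\times B_1)$ be the law of $(\omega,u,v)$ under $\gamma$.

*Step 2: the limit.* Let $\delta$ decrease to $0$ and let $\mathcal F$ increase. By compactness, a subnet of $(x,y,\Sigma,\lambda)$ converges. Denote its limit by $(\bar x,\bar y,\Sigma,\lambda)$. The matrix $\Sigma$ is now only positive semidefinite. Put
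$$L=\operatorname{range}\Sigma,\qquad k=\dim L,\qquad\mu=\mu_{\bar x,\bar y}.$$

Since $A$ and the graph of $H$ are closed, $(\bar x,\bar y)\in A$ and $\bar y\in H(\bar x,\bar y)$. Strict positivity of $\xi_1$ gives (P1).

The first marginal of $\lambda$ is $\mu$. By Lemma 2.3(b) and continuity of the matrix square root,
$$u\in G(\omega,\bar x,\bar y)\quad\text{and}\quad\Sigma^{1/2}v=\sqrt{1-|v|^2}\;u\qquad\lambda\text{-almost everywhere}.\tag{3.2}$$
Passing to the limit in (3.1), and using $L=\operatorname{range}\Sigma^{1/2}$, we get
$$\int vv^Td\lambda\preceq sI,\qquad\int\langle v,\theta\rangle^2d\lambda=s|\theta|^2\quad\text{for }\theta\in L.\tag{3.3}$$
Every continuous selection of $S$ eventually belongs to $\mathcal F$, and every point of $S(\bar x,\bar y)$ is the value of one of them. The minimizing property of $x$ therefore gives
$$\int|v|\,\langle v,\Sigma^{1/2}(t-\bar x)\rangle\,d\lambda\ge0\qquad\text{for all }t\in S(\bar x,\bar y).\tag{3.4}$$

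By (3.2), almost everywhere, $|v|<1$ implies $u\in L$, while $|v|=1$ implies $v\in\ker\Sigma=L^\perp$. Taking the trace over $L^\perp$ in (3.3) yields
$$\lambda\{|v|=1\}\le s(n-k).\tag{3.5}$$

*Step 3: verification of (P2).* Define
$$N=\{\omega:\ G(\omega,\bar x,\bar y)\cap L=\emptyset\}.$$
Its complement is the projection of a compact set, so $N$ is open. Almost everywhere, $\omega\in N$ forces $|v|=1$. Hence $\mu(N)\le sn=\varepsilon$ by (3.5).

For $t\in S(\bar x,\bar y)$ put $\theta=\Sigma^{1/2}(t-\bar x)\in L$. We have
$$\text{some }\omega\notin N\text{ gains from }t\quad\Longrightarrow\quad\theta\ne0.\tag{3.6}$$
Indeed, (2.1) then gives $u\in L$ with $\langle u,t-\bar x\rangle<0$, so $t-\bar x\notin L^\perp$.

Suppose that $\theta\ne0$. By the Cauchy–Schwarz inequality and (3.3),
$$\int|v|\,|\langle v,\theta\rangle|\,d\lambda\ge\frac1{|\theta|}\int\langle v,\theta\rangle^2d\lambda=s|\theta|.$$
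Adding (3.4) gives $\int|v|\langle v,\theta\rangle_+\,d\lambda\ge s|\theta|/2$. The integrand is at most $|\theta|$, so
$$\lambda\{\langle v,\theta\rangle>0\}\ge s/2.$$

Almost everywhere on this set, (3.2) gives $\sqrt{1-|v|^2}\,\langle u,t-\bar x\rangle>0$. Thus $|v|<1$, so $\omega\notin N$, and $\omega$ opposes $t$ by (2.1). The set of scenarios opposing $t$ is open, by scalar continuity and the bipolar theorem. Its part outside $N$ therefore has measure at least $s/2=\varepsilon/(2n)$. □

The constant cannot be improved, even with fixed constraints and criteria that do not depend on the state.

**Example 3.2** Let $D=[0,1]^n$, $U=\mathbb R^n$ and $S\equiv D$. Let $K$ be a point, $F_1=0$ and $C_2=\mathbb R_+$. Put
$$\Omega=\{*\}\cup\bigl(\{1,\dots,n\}\times\{+,-\}\times[0,1]\bigr).$$
The costs of $t$ in the scenarios $*$, $(j,+,\tau)$ and $(j,-,\tau)$ are, respectively,
$$0,\qquad(\tau-t_j)_+,\qquad(t_j-\tau)_+.$$
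For a parameter $0<p\le1/(4n)$, let $\mu$ have density $2p$ on each of the $2n$ intervals, with the remaining mass at $*$. Hypotheses (i)–(iv) hold.

For $\bar x\in D$ set
$$W_j^+=\{(j,+,\tau):\tau>\bar x_j\},\qquad W_j^-=\{(j,-,\tau):\tau<\bar x_j\}.$$
Whatever $\bar x$ is,
$$\mu(W_j^+)+\mu(W_j^-)=2p.\tag{3.7}$$

Let $\varepsilon<1/2$ and $c>\varepsilon/(2n)$. Choose $p$ with $\varepsilon/(2n)<p<\min\{c,1/(4n)\}$. Take any $\bar x$ and any $N$ with $\mu(N)\le\varepsilon$.

Since $2np>\varepsilon$, one of the numbers $p_j^\pm=\mu(W_j^\pm\setminus N)$ is positive. By symmetry we may assume $p_j^+>0$ and $p_j^+\ge p_j^-$. Then $\bar x_j<1$ and $p_j^-\le p$.

For small $h>0$, every scenario in $W_j^+$ gains from the feasible move $\bar x+he_j$. Its opponents outside $N$ have measure at most $p+2ph<c$. Hence (P2) fails at level $c$.

## 4 Applications

### 4.1 Pareto efficiency for random criteria

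We now choose a state first and then draw independent scenarios $\omega_1,\dots,\omega_m$ from $\mu_{\bar x,\bar y}$.

**Theorem 4.1** *Let $m\ge4n$.*

*(a) Under (i)–(iv), some state $(\bar x,\bar y)$ satisfies (P1) and is efficient for $\omega_1,\dots,\omega_m$ with probability at least $(4e)^{-2n}$.*

*(b) In Example 3.2 with $p=(\ln2)/m$, every point is efficient for $\omega_1,\dots,\omega_m$ with probability at most $3\cdot2^{-n}$.*

*Proof.* We begin with an observation valid for every $\varepsilon$. Keep the objects constructed in the proof of Theorem 3.1, and let $\Pi$ be the orthogonal projection onto $L$.

Draw independent triples $(\omega_i,u_i,v_i)$ from $\lambda$. If $|v_i|<1$, declare $i$ *active* with probability $|v_i|^2$, independently of the other indices. Indices with $|v_i|=1$ are not active. Put $a_i=\Pi v_i/|v_i|$ for active $i$, and $a_i=0$ otherwise.

Let $\sigma(E)=\mathbb P(i\text{ is active},\ a_i\in E)$, let $\alpha$ be the total mass of $\sigma$, and let $b=\int a\,d\sigma$. Since $\Pi v=0$ when $|v|=1$, (3.3) gives
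$$\int aa^Td\sigma=sI_L,\qquad b=\int|v|\,\Pi v\,d\lambda,\qquad sk\le\alpha\le sn.\tag{4.1}$$
We claim that, almost surely,
$$b\in\operatorname{int}_L\operatorname{pos}(a_1,\dots,a_m)\ \Longrightarrow\ (\bar x,\bar y)\text{ is efficient for }\{\omega_i:\omega_i\notin N\}.\tag{4.2}$$
For $k=0$ the hypothesis of (4.2) always holds.

Let $t\in S(\bar x,\bar y)$ be opposed by no member of this family, and put $\theta=\Sigma^{1/2}(t-\bar x)\in L$. If $i$ is active, then $\omega_i\notin N$, and $\Sigma^{1/2}a_i$ is a positive multiple of $u_i$ by (3.2). Hence (2.1) gives $\langle a_i,\theta\rangle\le0$ for all $i$. On the other hand, $\langle b,\theta\rangle\ge0$ by (3.4). As $b$ is an interior point of the cone, $\theta=0$. By (3.6), no member of the family gains. This proves (4.2).

Lower bounds in this enlarged experiment apply to the scenario sample itself, because a compact event projects onto a compact set of samples of at least the same probability.

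(a) Take $\varepsilon=2n/m\le1/2$, so that $s=2/m$. By (3.5), $\beta=\lambda\{|v|=1\}$ satisfies $\beta\le2(n-k)/m\le1/2$. The event that all $|v_i|<1$ therefore has probability
$$(1-\beta)^m\ge4^{-\beta m}\ge16^{-(n-k)}.$$
On this event no $\omega_i$ belongs to $N$. If $k=0$, (4.2) finishes the proof.

Let $k\ge1$ and condition on this event. The indices are then independently active with probability $\alpha/(1-\beta)\ge2k/m$. An integer mean of a binomial variable is also its median, so at least $2k$ indices are active with probability at least $1/2$.

Given the set of active indices, the first $2k$ active vectors are independent with law $\sigma/\alpha$. By Lemma 2.4 and (4.1), their cone has $b$ in its interior with probability at least
$$\Bigl(k!\Bigl(\frac{s}{4\alpha}\Bigr)^k\Bigr)^2\ge16^{-k}\Bigl(\frac{k!}{n^k}\Bigr)^2\ge16^{-k}\Bigl(\frac{n!}{n^n}\Bigr)^2\ge2\pi\,16^{-k}e^{-2n}.$$
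The product of the three bounds exceeds $16^{-n}e^{-2n}=(4e)^{-2n}$. Now apply (4.2).

(b) Note that $p\le1/(4n)$. Fix $\bar x$. Almost surely, no sampled scenario $(j,\pm,\tau)$ has $\tau=\bar x_j$. If the sample meets exactly one of $W_j^+,W_j^-$, then a small feasible move in coordinate $j$ benefits a sampled scenario and is opposed by none. So efficiency requires that, for each $j$, the sample meet both sets or neither.

For a Poisson process of intensity $m\mu$, these $n$ events are independent. Put $q_\pm=e^{-m\mu(W_j^\pm)}$. Then $q_+q_-=1/4$ by (3.7), so $q_++q_-\ge1$. The $j$-th event has probability
$$1-q_+-q_-+2q_+q_-\le\tfrac12.$$
The union of the sets $W_j^\pm$ has measure $2np\le1/2$, and Lemma 2.6 applies. □

Thus no number of criteria guarantees Pareto efficiency with high probability. The obstruction is confined to a small set of scenarios, which can be fixed before sampling.

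**Theorem 4.2** *(a) Under (i)–(iv), for every $0<\varepsilon<1$ the solution $(\bar x,\bar y,N)$ in Theorem 3.1 can be chosen so that, for every $m\ge1$, the state is efficient for $\{\omega_i:\omega_i\notin N\}$ with probability at least*
$$1-25n\exp\Bigl(-\frac{\varepsilon m}{48n}\Bigr).$$

*(b) Let $0<\varepsilon\le1/4$. In Example 3.2 with $p=\varepsilon/n$, for every $\bar x$ and every Borel set $N$ with $\mu(N)\le\varepsilon$, this probability is at most*
$$3\exp\Bigl(-\frac n3\,e^{-\varepsilon m/n}\bigl(1-e^{-\varepsilon m/(4n)}\bigr)\Bigr).$$

As $n\to\infty$, the first bound tends to one for $m\ge49(n/\varepsilon)\ln n$. The second tends to zero for $n/\varepsilon\le m\le\frac12(n/\varepsilon)\ln n$.

*Proof.* (a) If $k=0$, use (4.2). Otherwise, (4.1) shows that Lemma 2.5 applies to the vectors $a_i$ with $s=\varepsilon/n$, and (4.2) again gives the conclusion.

(b) Put $p_j^\pm=\mu(W_j^\pm\setminus N)$. By (3.7), each sum $p_j^++p_j^-$ is at most $2p$, and the total of these sums is at least $2np-\varepsilon=np$. Hence at least $n/3$ of them are at least $p/2$.

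For such a $j$, the larger of $p_j^\pm$ is at least $p/4$ and the smaller is at most $p$. A Poisson process of intensity $m\mu$ therefore meets exactly one of the sets $W_j^\pm\setminus N$ with probability at least $e^{-mp}(1-e^{-mp/4})$. As in Theorem 4.1(b), this excludes efficiency. Independence over $j$ and Lemma 2.6 give the bound. □

### 4.2 A selection lemma for relative interiors

The selection lemmas of [4, 10] and Norin's theorem concern closed convex hulls, or points in general position. Applying Theorem 4.1 to a vector variational inequality gives a statement about relative interiors. It allows atoms and mass on lower-dimensional flats.

**Theorem 4.3** *Let $m\ge4n$, and let $X_1,\dots,X_m$ be independent with a common compactly supported law $\mu$ on $\mathbb R^n$. There is a point $\bar x$ such that*
$$\mathbb P\bigl(\bar x\in\operatorname{ri}\operatorname{co}\{X_1,\dots,X_m\}\bigr)\ge(4e)^{-2n}.$$
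*For every such $m$, there is a law on $n+1$ points for which this probability is at most $3\cdot2^{-n}$ at every $\bar x$.*

*Proof.* Let $\Omega$ be the support of $\mu$, and let $D$ be a closed ball containing $\Omega$ in its interior. Take $U=\mathbb R^n$, $S\equiv D$, $K$ a point, $F_1=0$, $C_2=\mathbb R_+$ and
$$F_2(\omega,y,x,t)=\langle x-\omega,t\rangle.$$
Hypotheses (i)–(iv) hold. By Theorem 4.1(a), it suffices to show that a point $\bar x$ efficient for the sample lies in the relative interior of $W=\operatorname{co}\{X_i\}$.

If $\bar x\notin W$, every $X_i$ gains from the move to the nearest point of $W$. If $\bar x\in W\setminus\operatorname{ri}W$, there is a vector $\theta$ with $\langle X_i-\bar x,\theta\rangle\ge0$ for all $i$, with strict inequality for some $i$. For small $h>0$, the move $\bar x+h\theta$ is then feasible, unopposed, and benefits that scenario. Both cases contradict efficiency.

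For the upper bound, put mass $(\ln2)/m$ at each of $e_1,\dots,e_n$ and the remaining mass at $0$. Distinct faces of a simplex have disjoint relative interiors. So, for a fixed $\bar x$, the event in question determines which of $e_1,\dots,e_n$ were sampled. For a Poisson process of intensity $m\mu$, each such pattern has probability $2^{-n}$. Lemma 2.6 completes the proof. □

## References

[1] Nguyen Thi Quynh Anh, *On the existence of solutions to mixed Pareto quasi-optimization problems*.

[2] Aussel, D. and Hadjisavvas, N., *Adjusted sublevel sets, normal operator, and quasi-convex programming*, SIAM J. Optim. 16, 2005, 358–367.

[3] Ball, K., *Volume ratios and a reverse isoperimetric inequality*, J. London Math. Soc. (2) 44, 1991, 351–359.

[4] Bárány, I., *A generalization of Carathéodory's theorem*, Discrete Math. 40, 1982, 141–152.

[5] Bukh, B., Matoušek, J. and Nivasch, G., *Stabbing simplices by points and flats*, Discrete Comput. Geom. 43, 2010, 321–338.

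[6] Cherapanamjeri, Y., *Computing approximate centerpoints in polynomial time*, Proc. 65th IEEE Symposium on Foundations of Computer Science, 2024.

[7] Dyer, M. E., Frieze, A. M. and McDiarmid, C. J. H., *On linear programs with random costs*, Math. Programming 35, 1986, 3–16.

[8] Forster, J., *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. 65, 2002, 612–625.

[9] Greenberg, J., *Consistent majority rules over compact sets of alternatives*, Econometrica 47, 1979, 627–636.

[10] Gromov, M., *Singularities, expanders and topology of maps. Part 2*, Geom. Funct. Anal. 20, 2010, 416–526.

[11] Hayakawa, S., Lyons, T. and Oberhauser, H., *Estimating the probability that a given vector is in the convex hull of a random sample*, Probab. Theory Related Fields 185, 2023, 705–746.

[12] Hettmansperger, T. P. and Randles, R. H., *A practical affine equivariant multivariate median*, Biometrika 89, 2002, 851–860.

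[13] Last, G. and Penrose, M., *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[14] Lutwak, E., Yang, D. and Zhang, G., *Volume inequalities for subspaces of $L_p$*, J. Differential Geom. 68, 2004, 159–184.

[15] Maronna, R. A., *Robust M-estimators of multivariate location and scatter*, Ann. Statist. 4, 1976, 51–67.

[16] Rado, R., *A theorem on general measure*, J. London Math. Soc. 21, 1946, 291–300.

[17] Tropp, J. A., *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12, 2012, 389–434.

[18] *Asymptotically sharp bounds for the number of Tverberg partitions*, arXiv:2612.22686, 2026.
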